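\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\d{{\rm d}}
\def\E{{\rm E}}
\def\KL{{\rm KL}}
\def\T{\mathcal T}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\midd{\,|\,}
\def\hop{\smallskip\noindent}

\begin{document}

\title[The Dirichlet posterior for bivariate survival data]{Asymptotics and Inconsistency of the Dirichlet Posterior for Bivariate Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An example of Pruitt, revisited by Ghosh, Hjort, Messan and Ramamoorthi, shows that a Dirichlet process prior can give an inconsistent posterior for censored pairs of lifetimes. We determine where this posterior concentrates for arbitrary censoring and any true distribution with continuous marginals, under a logarithmic moment condition. It pairs off singly censored observations, and it follows the solution of an entropic transport problem. We deduce that inconsistency is the rule. If the marginals have full support, the copula density of the lifetimes is bounded above and below, and the two censoring times are continuous and tail independent, then some neighbourhood of the truth gets exponentially small posterior probability. This holds for every prior guess with a positive continuous density, even when the guess is exactly right.
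\end{abstract}

\maketitle

\section{Introduction}

\noindent
Pairs of survival times arise whenever two organs, two relatives or two components are followed together, and each member of a pair may be censored at its own time. For a single censored time the Dirichlet process prior of Ferguson (1973) behaves well. The Bayes estimator is consistent (Susarla and Van Ryzin, 1978), and so is the posterior (see Kim and Lee, 2001).

For pairs, the trouble comes from observations with exactly one censored coordinate, which only locate the lifetime on a half-line. They make the nonparametric maximum likelihood estimator inconsistent (Tsai, Leurgans and Crowley, 1986). Dabrowska (1988) avoids the likelihood, van der Laan (1996) coarsens the data, and Ertefaie, Li and van der Laan (2026) estimate the distributions on the half-lines separately.

Pruitt (1988) found an example in which the Dirichlet posterior is inconsistent as well. Ghosh, Hjort, Messan and Ramamoorthi (2006), through whose account we know his report, gave a short argument for this and proposed Beta processes with an incomplete likelihood instead. Their inconsistency theorem treats one true distribution, one prior guess, and a three-point censoring distribution under which no pair is doubly censored. We know of no general result on this posterior. In particular, the example does not tell us whether the failure occurs under ordinary random censoring, or whether a good prior guess cures it.

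In this paper we replace the example by two general theorems. Theorem~\ref{main} shows that the posterior concentrates, exponentially fast, around the solution of a deterministic convex problem. The censoring distribution is arbitrary and the true distribution need not have a density. Theorem~\ref{incons} shows that, for a large class of models, this solution stays away from the truth whatever the prior guess. The class includes four independent exponential variables, with the prior centred at the true distribution.

Our analysis rests on the fact that the posterior is a weighted random matching of half-lines, that is, a monomer--dimer system in the sense of Heilmann and Lieb (1972). The link between random perfect matchings and entropic transport is known; see Mukherjee (2016), Harchaoui, Liu and Pal (2020), Duan, Lyu and Powell (2026), and, for the transport problem itself, L\'eonard (2014). The relative entropy that governs Dirichlet weights is that of Ganesh and O'Connell (2000). Here the matchings are partial, only crossing lines can be matched, and the doubly censored observations interact with all the others. Moreover, the largest matchings may have infinite entropy in the limit.

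Section 2 gives the model and the exact posterior. Section 3 introduces the convex problem, and Section 4 shows that the posterior follows its solution. Inconsistency is proved in Section 5, and Section 6 works out three examples. A counting argument is deferred to the appendix.

\section{Pruitt's example and the role of ties}

\noindent
Let $T=(T_1,T_2)\sim P_0$ and $C=(C_1,C_2)\sim G$ be independent, with values in $\T=[0,1]^2$ and marginal distribution functions $F_j$ and $G_j$. We observe $n$ independent copies $(Z_i,\Delta_i)$ of $(Z,\Delta)$, whose coordinates are $T_j\wedge C_j$ and $I\{T_j\le C_j\}$. The value $C_j=1$ means no censoring. The prior for the distribution $P$ of $T$ is the Dirichlet process $D_{M\alpha}$, with $M>0$. Throughout we assume that $F_1$ and $F_2$ have no atoms, that $\alpha$ has a continuous and strictly positive density $a$ on $\T$, and that
\begin{equation}\label{mom}
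\E\log\frac1{1-T_j\wedge C_j}<\infty,\qquad j=1,2.
\end{equation}
Lifetimes on $(0,\infty)$ are brought to this form by transforming each axis with the marginal distribution function of $\alpha$. For example, if $\alpha$ is a product of exponentials, then \eqref{mom} says that the observed times have finite means.

For a finite measure $\mu$ we write $|\mu|$ for its mass and $\mu(f)=\int f\,\d\mu$, and $\|\cdot\|$ is the total variation norm. Let $H_{11},\nu_1,\nu_2,H_{00}$ be the subdistributions of $Z$ on the events $\Delta=(1,1),(1,0),(0,1),(0,0)$. Put
\[
Q_z=(z_1,1]\times(z_2,1],\quad S_0(z)=P_0(Q_z),\quad \theta=|H_{00}|,\quad \one=(1,1).
\]
Then $H_{00}(\d z)=S_0(z)G(\d z)$.

An observation $Z=v$ with $\Delta=(1,0)$ places $T$ on the vertical half-line $\{v_1\}\times(v_2,1]$. An observation $Z=h$ with $\Delta=(0,1)$ places it on the horizontal half-line $(h_1,1]\times\{h_2\}$. We identify half-lines with their endpoints. The two \emph{cross} if $h_1<v_1$ and $v_2<h_2$, and then they meet at $v\vee h=(v_1,h_2)$.

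In Pruitt's example, after rescaling, $C$ is uniform on the three points $(0,1),(1,0),(1,1)$, $\alpha$ is uniform on $\T$, and $P_0$ is uniform on $[0,\frac12]^2\cup[\frac12,1]^2$. The Bayes estimator tends to $\frac13P_0+\frac23\alpha$. The argument of Ghosh et al.~(2006) takes the unobserved lifetimes to be distinct under the posterior, on the ground that $P_0$ is continuous. But two crossing half-lines may come from the same atom of $P$. We shall see in Section 6 that almost all half-lines in the example are tied in this way. Ignoring the ties gives the right answer there because $P_0$ and $\alpha$ have the same marginals.

To write down the posterior, let $\mathcal I=\{i\colon\Delta_i\ne(0,0)\}$ and let $t=(t_i)_{i\in\mathcal I}$ be the corresponding lifetimes. Under the prior, their partition into blocks of equal values has probability proportional to $\prod_bM(|b|-1)!$, and the blocks get independent values from $\alpha$ (Antoniak, 1974). Almost surely the uncensored first coordinates are distinct, and so are the uncensored second coordinates. Hence a block compatible with the data is either a singleton or a crossing pair. Each such partition gives the uncensored coordinates a joint Lebesgue density, so Bayes' formula applies.

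Define a measure $W$ for $t$ as a sum over all matchings, that is, sets of disjoint crossing pairs. For a given matching,
\begin{enumerate}[(a)]
\item an uncensored observation has $t_i=Z_i$ and weight one;
\item a matched pair has $t_i=t_j=Z_i\vee Z_j$ and weight $a(Z_i\vee Z_j)/M$;
\item for an unmatched half-line, $t_i$ ranges over that line, with density $a$ with respect to length;
\end{enumerate}
and the weights are multiplied. The posterior $\Pi_n$ of $(t,P)$ is then proportional to
\begin{equation}\label{post}
W(\d t)\,D_{M\alpha+\sum_{i\in\mathcal I}\delta_{t_i}}(\d P)\prod_{i\notin\mathcal I}P(Q_{Z_i}).
\end{equation}
If $P_0$ has a density, the law of the data is dominated by the prior predictive law, so every version of the posterior agrees with \eqref{post} almost surely. For other $P_0$ we use the version \eqref{post}. We write $\hat m=n^{-1}\sum_{i\in\mathcal I}\delta_{t_i}$.

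\section{Parametrization of the imputations}

\noindent
The population analogue of a matching is a \emph{plan} $\gamma=(\pi,\rho_1,\rho_2)$. Here $\pi$ is a measure on crossing pairs $(v,h)$, and $\rho_1$ and $\rho_2$ are measures on pairs $(v,t)$ and $(h,t)$ consisting of a half-line and a point on it. The $v$-marginals of $\pi$ and $\rho_1$ must add up to $\nu_1$, and the $h$-marginals of $\pi$ and $\rho_2$ to $\nu_2$. We regard $\gamma$ as one measure on a disjoint union, so that $|\gamma|\le1$. The analogue of $\hat m$ is the measure $m_\gamma$, of mass $1-\theta$, given by
\[
m_\gamma(f)=H_{11}(f)+2\int f(v\vee h)\,\d\pi+\int f(t)\,\d\rho_1+\int f(t)\,\d\rho_2 .
\]
Clearly $\|m_\gamma-m_{\gamma'}\|\le2\|\gamma-\gamma'\|$. On the same disjoint union, let $R$ have the three components
\[
a(v\vee h)\,\nu_1(\d v)\nu_2(\d h),\qquad a(t)\,\nu_1(\d v)\,\d t_2,\qquad a(t)\,\nu_2(\d h)\,\d t_1 .
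\]

For finite measures let $\KL(\mu\midd\mu')=\int\log(\d\mu/\d\mu')\,\d\mu$, with the value $\infty$ unless $\mu\ll\mu'$. This is jointly convex, lower semicontinuous, and at least $|\mu|-|\mu'|$. For $\lambda>0$ define the \emph{cost} of a plan $\gamma$ and a distribution $P$ as $A_\lambda(\gamma)+B(m_\gamma,P)$, where
\begin{align*}
A_\lambda(\gamma)&=\KL(\gamma\midd R)-|\pi|\log\lambda,\\
B(m,P)&=\KL(m\midd P)-\int\log P(Q_z)\,H_{00}(\d z).
\end{align*}

Call a plan \emph{regular} if $\KL(\gamma\midd R)<\infty$. By \eqref{mom}, the plan with $\pi=0$ and uniformly distributed points is regular. For a regular plan, $m_\gamma$ has continuous marginals. Trying $P=\{m_\gamma+(1+\theta)P_0\}/2$ and using $-S_0\log S_0\le1$, we find
\begin{equation}\label{bounded}
-1\le\inf_PB(m_\gamma,P)\le2 .
\end{equation}
For $\bar\gamma=(\gamma+\gamma')/2$, the inequality $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ and Cauchy--Schwarz give
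\begin{equation}\label{convex}
\KL(\gamma\midd R)+\KL(\gamma'\midd R)-2\KL(\bar\gamma\midd R)\ge\tfrac14\|\gamma-\gamma'\|^2 .
\end{equation}
So when we minimize $\KL(\gamma\midd R)$ plus a convex functional, the plans in a minimizing sequence converge in norm. If $\gamma$ is optimal, the value at $\gamma'$ exceeds the minimum by at least $\frac14\|\gamma-\gamma'\|^2$.

\begin{lem}\label{euler}
The cost has exactly one minimizer $(\gamma_\lambda,P_\lambda)$ for which the part of $P_\lambda$ singular to $m_\lambda=m_{\gamma_\lambda}$ sits at $\one$. Put
\[
q_\lambda(t)=\int\frac{I\{t\in Q_z\}}{P_\lambda(Q_z)}\,H_{00}(\d z),\qquad r_\lambda=1-q_\lambda .
\]
\begin{enumerate}[\rm(a)]
\item We have $0\le r_\lambda\le1$ and $\d m_\lambda=r_\lambda\,\d P_\lambda$.
\item The plan $\gamma_\lambda$ minimizes $A_\lambda(\gamma)+m_\gamma(\log r_\lambda)$ among regular plans.
\item Under $\rho_{1,\lambda}$ and $\rho_{2,\lambda}$, for almost every half-line on which $\inf r_\lambda>0$, the point $t$ has conditional density proportional to $a/r_\lambda$.
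\end{enumerate}
\end{lem}

Part (a) is the self-consistency equation of Efron (1967), applied to the doubly censored observations only.

\hop Proof:
Let $\bar B\le B$ be defined with closed quadrants. By Fatou's lemma it is weakly lower semicontinuous. By \eqref{convex} and weak compactness, $A_\lambda+\bar B$ has a minimizer $(\gamma,P)$. Write $m=m_\gamma$. Moving the singular part of $P$ to $\one$ does not increase $\bar B$. Afterwards $\bar B=B$, because $m$ has continuous marginals and $H_{00}$ lives on $[0,1)^2$. This proves existence. The plan is unique by \eqref{convex}. If $w$ is the density of the absolutely continuous part of $P$ with respect to $m$, then $\KL(m\midd P)=-m(\log w)$ is strictly convex in $w$. So $P$ is unique too.

Drop the subscript from $q_\lambda$ and $r_\lambda$. Since $B(m,cP)=B(m,P)-\log c$, the pair $(\gamma,P)$ also minimizes $A_\lambda(\gamma')+B(m_{\gamma'},\mu)+|\mu|$ over plans $\gamma'$ and finite measures $\mu$. Move from $(\gamma,P)$ towards $(\gamma',\mu)$ along a segment. Bound the two entropy terms by convexity, and differentiate the quadrant term by monotone convergence. Whenever the entropies are finite, this gives
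\begin{equation}\label{lin}
A_\lambda(\gamma')+\KL(m_{\gamma'}\midd\mu)+\mu(r)\ge A_\lambda(\gamma)+\KL(m\midd P)+P(r).
\end{equation}
First take $\gamma'=\gamma$. The choice $\mu=P+\delta_{\one}$ gives $r(\one)\ge0$, and $r$ is decreasing in each coordinate. The choice $\mu=(1+sf)P$, with $f$ bounded and $s\to0$ from either side, gives $m(f)=P(rf)$. This is (a).

The right side of \eqref{lin} therefore equals $A_\lambda(\gamma)+m(\log r)+1-\theta$. With $\mu=m_{\gamma'}/(r+\eps)$, the left side is at most $A_\lambda(\gamma')+m_{\gamma'}(\log(r+\eps))+1-\theta$. Letting $\eps\downarrow0$ proves (b).

Finally, on the half-lines where $\inf r\ge\eps$, replace the conditional law of $t$ by the one proportional to $a/r$. The functional in (b) drops by the integrated relative entropy of the old conditional laws with respect to the new ones. This must vanish, which proves (c). \qed

\smallskip
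As in one dimension, some care is needed beyond the last censored observations. If $H_{00}\neq0$, let $\tau_j$ be the essential supremum of $z_j$ under $H_{00}$, and let $\Lambda=[\tau_1,1]\times[\tau_2,1]$. Then
\begin{equation}\label{rlow}
r_\lambda(t)\ge H_{00}\{z\colon t\notin Q_z\}\qquad\text{and}\qquad r_\lambda(t)\ge H_{11}(\Lambda).
\end{equation}
The first bound follows from $r_\lambda(t)\ge q_\lambda(\one)-q_\lambda(t)$. For the second, note that $r_\lambda=r_\lambda(\one)$ on $Q_\tau$, so that $H_{11}(\Lambda)\le m_\lambda(Q_\tau)\le r_\lambda(\one)$.

If $H_{00}=0$ or $H_{11}(\Lambda)>0$, we call every continuous function on $\T$ \emph{admissible}. Otherwise no complete pair is ever seen in $\Lambda$, and the admissible functions are the continuous ones that are constant on $\Lambda$. This is no restriction when $\Lambda=\{\one\}$.

\subsection{Large values of $\lambda$}

Let $\kappa$ be the supremum of $|\pi|$ over regular plans.

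\begin{lem}\label{large}
As $\lambda\to\infty$ the following hold.
\begin{enumerate}[\rm(a)]
\item $|\pi_\lambda|\to\kappa$.
\item If every $v\in U$ crosses every $h\in U'$, then the smaller of $\rho_{1,\lambda}\{v\in U\}$ and $\rho_{2,\lambda}\{h\in U'\}$ tends to zero.
\item Suppose that a regular plan attains $\kappa$. Then $\KL(\gamma\midd R)+B(m_\gamma,P)$ has a unique minimizer $(\gamma_\infty,P_\infty)$ subject to $|\pi|=\kappa$ and to the singular part of $P$ sitting at $\one$. Moreover $P_\lambda(f)\to P_\infty(f)$ for admissible $f$.
\end{enumerate}
\end{lem}

\hop Proof:
For (a), compare $\gamma_\lambda$ with a fixed regular plan, use \eqref{bounded}, and divide by $\log\lambda$.

For (b), suppose that the smaller mass is $\delta>0$. Remove mass $\delta$ proportionally from each of the two unmatched parts, and couple the removed half-lines independently. This adds to $\pi_\lambda$ a measure of mass $\delta$ with bounded density with respect to $\nu_1\otimes\nu_2$. The new plan is regular, so $\delta\le\kappa-|\pi_\lambda|$.

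For (c), let $\zeta_\lambda$ be the minimal cost plus $\kappa\log\lambda$. It increases with $\lambda$ and is at most the constrained infimum $\zeta_\infty<\infty$. By \eqref{convex}, $\frac14\|\gamma_\lambda-\gamma_{\lambda'}\|^2\le\zeta_{\lambda'}-\zeta_\lambda$ for $\lambda<\lambda'$. Thus $\gamma_\lambda$ converges to a plan $\gamma_\infty$ with $|\pi_\infty|=\kappa$. Any weak limit point $P$ of $P_\lambda$ satisfies
\[
\KL(\gamma_\infty\midd R)+\bar B(m_{\gamma_\infty},P)\le\zeta_\infty .
\]
Moving its singular part to $\one$ gives a constrained minimizer, which is unique as before. The move cannot strictly lower $\bar B$, so when $H_{00}\ne0$ the singular part lies in $\Lambda$. If $H_{00}=0$ or $H_{11}(\Lambda)>0$, then $r_\lambda$ is bounded below uniformly, and there is no singular part. In all cases $P(f)=P_\infty(f)$. \qed

\section{The posterior in large samples}

\noindent
Put $\lambda_n=n/(eM)$.

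\begin{thm}\label{main}
For every admissible $f$ and every $u>0$ there is $c>0$ such that, almost surely,
\[
\Pi_n\{|P(f)-P_{\lambda_n}(f)|>u\}\le e^{-cn}\quad\text{for all large }n.
\]
The same holds for $|\hat m(f)-m_{\lambda_n}(f)|$, for every continuous $f$.
\end{thm}

In particular, the Bayes estimator of $P(f)$ is $P_{\lambda_n}(f)+o(1)$. When all continuous functions are admissible, the posterior is consistent if and only if $P_{\lambda_n}\to P_0$ weakly. Under the condition of Lemma~\ref{large}(c) we may replace $P_{\lambda_n}$ by $P_\infty$, which does not depend on $M$. We do not claim that $P_\lambda$ converges without that condition, and Section 5 does not need it.

The proof uses test functions that vary with $n$. Call a nonrandom, uniformly bounded sequence of Borel functions $f_n$ \emph{tame} if it has the following property. For each $\delta>0$ there is $L$ such that each $f_n$ is uniformly within $\delta$ of a function that is constant on the cells of a grid with at most $L$ intervals on each axis. The grid may depend on $n$, and intervals may be single points.

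Tameness is preserved by sums, products and continuous transformations on a compact range. A fixed continuous function is tame, and so are indicators of quadrants. If $\beta_n$ are measures of bounded mass, then $z\mapsto\beta_n(Q_z)$ and $t\mapsto\beta_n\{z\colon t\in Q_z\}$ are tame, as one sees by cutting at the marginal quantiles of $\beta_n$. In particular $q_{\lambda_n}$ is tame, since $q_{\lambda_n}(\one)\le1$. The next lemma is proved in the appendix.

\begin{lem}\label{count}
Let $V_n(f)=\max_\gamma\{m_\gamma(f)-A_{\lambda_n}(\gamma)\}$. For each tame sequence, almost surely,
\[
n^{-1}\log\int e^{n\hat m(f_n)}\,\d W-V_n(f_n)\to0 .
\]
\end{lem}

\hop Proof of Theorem~\ref{main}:
Write $\gamma^*,P^*,m^*,q,r$ for the objects of Lemma~\ref{euler} at $\lambda_n$. Note that $P^*(q)=\theta$ and $m^*(1/r)\le1$. Fix $\eps\in(0,1)$ and put $\eta=\eps^{1/4}$. We shall dominate the posterior, up to a factor $e^{O(\eta)n}$, by a law in which the quadrant likelihood is linearized. Asymptotic statements below hold almost surely, for fixed $\eps$.

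\hop (1) \emph{A tilted matching.}
Let $g=-\log(r+\eps)$, $N=\int e^{n\hat m(g)}\,\d W$ and $W_\eps=e^{n\hat m(g)}W/N$. Let $\gamma^g$ attain $V_n(g)$. Since $m^*(\log(1+\eps/r))\le\eps$, Lemma~\ref{euler}(b) shows that $\gamma^*$ comes within $\eps$ of this maximum. By \eqref{convex}, $\|m^*-m_{\gamma^g}\|\le4\sqrt\eps$. For tame $f$ with $|f|\le1$, \eqref{convex} also gives
\[
V_n(g+sf)-V_n(g)-s\,m_{\gamma^g}(f)\le\max_{x\ge0}(2|s|x-x^2/4)=4s^2 .
\]
Lemma~\ref{count} and Markov's inequality, with $s=\pm u/8$, yield
\begin{equation}\label{chern}
W_\eps\{|\hat m(f)-m^*(f)|>4\sqrt\eps+u\}\le e^{-nu^2/16+o(n)} .
\end{equation}

\hop (2) \emph{An upper bound.}
Let $\mathbb G$ be the joint law of independent standard exponentials $\omega_i$, $i\in\mathcal I$, and an independent gamma process $\xi$ with shape measure $M\alpha$ and unit scale. Put
\[
\mu_0=n^{-1}\sum_{i\in\mathcal I}\omega_i\delta_{t_i},\qquad\mu=\mu_0+\xi/n,\qquad S(z)=P^*(Q_z)+\eps,
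\]
and define
\[
\d\Gamma=e^{-2\eps n|\mu|}\prod_{i\notin\mathcal I}\frac{\mu(Q_{Z_i})}{S(Z_i)}\,\d(W\otimes\mathbb G).
\]
Under $\mathbb G$, for fixed $t$, the measure $P=\mu/|\mu|$ has the Dirichlet law in \eqref{post}. It is independent of $|\mu|$, whose law does not involve $t$ (Ferguson, 1973). Hence under $\Gamma/|\Gamma|$ the pair $(t,P)$ has law $\Pi_n$, and $n|\mu|$ is gamma with shape $n+M$ and rate $1+2\eps$.

Let $\hat q(t)=n^{-1}\sum_{i\notin\mathcal I}I\{t\in Q_{Z_i}\}/S(Z_i)$. As $1/S$ is tame, the Glivenko--Cantelli theorem for rectangles shows that eventually $\hat q\le q+\eps$ everywhere. By $x\le e^{x-1}$, the density of $\Gamma$ is then at most $\exp\{n\mu(1-r-\eps)-n\theta+o(n)\}$.

The measure $e^{n\mu(1-r-\eps)}W\otimes\mathbb G$ has mass $Ne^{M\alpha(g)}\le N\eps^{-M}$. Call its normalization $\Pi^\eps$. Under $\Pi^\eps$, the vector $t$ has law $W_\eps$, the variables $(r(t_i)+\eps)\omega_i$ are standard exponentials, $(r+\eps)\xi$ is a gamma process with shape $M\alpha$ and unit scale, and all these are independent. We have shown that
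\begin{equation}\label{upper}
\Gamma\le Ne^{-n\theta+o(n)}\,\Pi^\eps .
\end{equation}

\hop (3) \emph{A lower bound for $|\Gamma|$.}
Let $w=1/(r+\eta)$. The measure $wm^*$ has continuous marginals and is at most $P^*$. The missing mass is $d=P^*(\eta/(r+\eta))$. Let $\Pi'$ be the law under which $t\sim W_\eps$, the $\omega_i$ are conditionally independent exponentials with means $w(t_i)$, and $\xi$ is independent with its original law. Then
\begin{equation}\label{dens}
\frac{\d(W\otimes\mathbb G)}{\d\Pi'}=N\exp\{-n\hat m(\ell)-n\mu_0(q-\eta)\},\qquad\ell=\log\frac{r+\eta}{r+\eps}.
\end{equation}
For tame $f$ with $|f|\le1$, apply \eqref{chern} with $u=\sqrt\eps=\eta^2$ to $f$ and to $\eta wf$, and use Chebyshev's inequality for the $\omega_i$. With $\Pi'$-probability tending to one,
\[
|\hat m(f)-m^*(f)|\le5\eta^2\quad\text{and}\quad|\mu_0(f)-m^*(wf)|\le6\eta .
\]
We use this for $f=1$, for $f=q$, for $f=\ell/\log(\eta/\eps)$, and for the indicators of $Q_z$ with $z$ in a grid. The grid has a fixed number of points, and each strip between consecutive grid lines has $wm^*$-mass at most $\eta$. Note that $m^*(\ell)\le m^*(\eta/r)\le\eta$. Rounding an arbitrary $z$ up to the grid, we obtain, with probability tending to one,
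\begin{gather*}
|\mu_0|\le1+6\eta,\qquad\mu_0(q)\le m^*(wq)+6\eta,\qquad\hat m(\ell)\le16\eta,\\
\mu_0(Q_z)\ge P^*(Q_z)-d-8\eta\quad\text{for all }z .
\end{gather*}

The process $\xi$ can supply the missing mass. Let $Q=\bigcap_{i\notin\mathcal I}Q_{Z_i}$. The maximum of $n$ integrable i.i.d.\ variables is $o(n)$, so \eqref{mom} gives $\alpha(Q)\ge e^{-o(n)}$. The variable $\xi(Q)$ is gamma with shape $M\alpha(Q)$, and its density on $[1,\infty)$ is at least a constant times $\alpha(Q)x^{-1}e^{-x}$. Therefore the event
\[
d+9\eta\le\xi(Q)/n\le d+10\eta,\qquad\xi(\T\setminus Q)\le n,
\]
which is independent of the previous one, has probability at least $e^{-n(d+10\eta)-o(n)}$.

On both events, $|\mu|\le19$ and $\mu(Q_{Z_i})\ge S(Z_i)$ for all $i\notin\mathcal I$. Also
\[
m^*(wq)+d=P^*\Bigl(q+\frac{\eta r}{r+\eta}\Bigr)\le\theta+\eta .
\]
Inserting these bounds in \eqref{dens} and the definition of $\Gamma$ gives $|\Gamma|\ge N\exp\{-n\theta-71\eta n-o(n)\}$. With \eqref{upper},
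\begin{equation}\label{dom}
\Gamma/|\Gamma|\le e^{71\eta n+o(n)}\,\Pi^\eps .
\end{equation}

\hop (4) \emph{Conclusion.}
Let $f$ be tame with $|f|\le1$, and let $0<u\le1$. Since $-\log(1-x)-x\le x^2$ for $|x|\le\frac12$, Markov's inequality gives
\[
\Pi^\eps\{|\mu((r+\eps)f)-\hat m(f)|>u\}\le e^{-nu^2/4+O(1)} .
\]
Neither this rate nor the one in \eqref{chern} depends on $\eps$. Choose $\eps$ with $71\eta<u^2/32$. By \eqref{dom} and the gamma law of $n|\mu|$, outside an event of exponentially small probability under $\Gamma/|\Gamma|$,
\[
|\hat m(f)-m^*(f)|\le2u,\qquad|\mu((r+\eps)f)-m^*(f)|\le3u,\qquad\bigl||\mu|-1\bigr|\le3u .
\]
The first inequality proves the assertion about $\hat m$. Since $m^*=rP^*$, the other two give
\begin{equation}\label{weighted}
|P(rf)-P^*(rf)|\le10u .
\end{equation}

Now let $f$ be admissible. If $H_{00}=0$ or $H_{11}(\Lambda)>0$, then $r\ge\delta$ for some $\delta>0$ that does not depend on $n$. Otherwise, after subtracting a constant and approximating uniformly, we may assume that the support of $f$ is disjoint from $\Lambda$. Then $r\ge\delta$ on that support, by \eqref{rlow}. In either case we apply \eqref{weighted} to a multiple of the tame sequence $f/(r\vee\delta)$. As $u$ is arbitrary, the theorem follows. \qed

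\section{Inconsistency}

\noindent
Write $\bar F_j=1-F_j$ and $\bar G_j=1-G_j$.

\begin{thm}\label{incons}
Suppose that the four marginals $F_1,F_2,G_1,G_2$ have no atoms and have support $[0,1]$. Suppose that $P_0$ has a density with respect to $F_1\otimes F_2$ that is bounded away from zero and infinity, and that
\begin{equation}\label{tail}
\liminf_{\eps\to0}\,\eps^{-1}\Pr\{\bar G_1(C_1)<\eps,\ \bar G_2(C_2)<\eps\}=0 .
\end{equation}
Then, for every $M$ and $\alpha$ as in Section 2, there are a weak neighbourhood $\mathcal U$ of $P_0$ and $c>0$ such that, almost surely for all large $n$, we have $\Pi_n(\mathcal U)\le e^{-cn}$ and the Bayes estimator lies outside $\mathcal U$.
\end{thm}

Condition \eqref{tail} holds when $C_1$ and $C_2$ are independent, and whenever their upper tail dependence coefficient is zero.

The idea is as follows. Few vertical half-lines lie near the right edge of $\T$, so the mass that belongs there must come from long unmatched horizontal ones. Likewise the top edge needs long unmatched vertical half-lines. But these two families cross, and the posterior would match them.

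\hop Proof:
Since $S_0>0$ on $[0,1)^2$, we have $\Lambda=\{\one\}$. By Theorem~\ref{main} it is enough to show that $P_0$ is not a weak limit point of $P_\lambda$ as $\lambda\to\infty$. Suppose that it is, and take all limits along a sequence for which $P_\lambda\to P_0$.

Then $P_\lambda(D)\to P_0(D)$ for all rectangles $D$. Apply Fatou's lemma to $q_\lambda(t)$ and to $q_\lambda(\one)-q_\lambda(t)$, and use $q_\lambda(\one)\le1$. This gives
\begin{equation}\label{rlim}
r_\lambda(t)\to G\{z\colon t\notin Q_z\}\quad\text{for every }t\in\T .
\end{equation}
By Lemma~\ref{euler}(a) and bounded convergence,
\begin{equation}\label{mlim}
m_\lambda(D)=P_\lambda(D)-\int\frac{P_\lambda(D\cap Q_z)}{P_\lambda(Q_z)}\,H_{00}(\d z)\to\Pr\{T\in D,\ \Delta\ne(0,0)\}.
\end{equation}

For $\eps\in(0,1)$ define $x_0,y_0,y_1$ by $\bar G_1(x_0)=\bar G_2(y_0)=\eps$ and $\bar G_2(y_1)=\eps/2$. Put
\[
Y=(y_0,y_1],\qquad D_x=(x,1]\times Y,\qquad\phi_\lambda(x)=\rho_{2,\lambda}\{t\in D_x\}.
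\]
The positive constants $c_1,\dots,c_4$ below depend only on $a$ and on the bounds for the density of $P_0$.

Apart from $\phi_\lambda(x)$, all the mass of $m_\lambda-H_{11}$ in $D_x$ involves a vertical half-line with $v_1>x$. It therefore amounts to at most $2\bar F_1(x)\bar G_1(x)$. On the other hand,
\[
\Pr\{T\in D_x,\ \Delta=(0,1)\}\ge P_0(D_x)\{\eps/2-\bar G_1(x)\}.
\]
Since $\bar G_1(x)\to0$ as $x\to1$, \eqref{mlim} shows that
\begin{equation}\label{need}
\liminf_\lambda\phi_\lambda(x)\ge c_1\eps F_2(Y)\bar F_1(x)>0\quad\text{for all $x<1$ close enough to }1 .
\end{equation}

On horizontal half-lines with $h_2\in Y$ we have $r_\lambda\ge r_\lambda(1,y_1)\to\eps/2$, so Lemma~\ref{euler}(c) applies. As $1/r_\lambda$ increases along each line,
\[
\phi_\lambda(x)\ge c_2(1-x)\,\rho_{2,\lambda}\{h_2\in Y\}.
\]
The last factor stays away from zero by \eqref{need}, while $\limsup_\lambda\phi_\lambda(x)\le\bar F_1(x)$ by \eqref{mlim}. Hence $\psi(x)=\bar F_1(x)/(1-x)$ is bounded away from zero.

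It follows that, for all sufficiently small $\eps$, there are $x$ arbitrarily close to $1$ with
\begin{equation}\label{record}
\sup_{[x_0,x]}\psi\le2\psi(x).
\end{equation}
Indeed, if $\psi$ is unbounded we take points where it equals its running maximum. If it is bounded, we take points where it is close to its upper limit at $1$, which is positive, and note that $x_0\to1$ as $\eps\to0$.

Fix an $x$ satisfying \eqref{need} and \eqref{record}. Call a half-line with $h_2\in Y$ \emph{short} if $h_1>x_0$. On short lines $r_\lambda$ lies between $r_\lambda(1,y_1)$ and $r_\lambda(x_0,y_0)$. By \eqref{rlim} the ratio of these two values is eventually at most $5$. By Lemma~\ref{euler}(c) and \eqref{record}, an unmatched short line puts its point in $D_x$ with probability at most
\[
c_3\min\Bigl\{1,\frac{1-x}{1-h_1}\Bigr\}\le2c_3\frac{\bar F_1(x)}{\bar F_1(h_1)} .
\]
Also $\nu_2(\d h_1\times Y)\le c_4\bar F_1(h_1)F_2(Y)\,G(\d h_1\times(y_0,1])$. So the short lines contribute at most
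\[
2c_3c_4\,G(Q_{(x_0,y_0)})\,F_2(Y)\bar F_1(x)
\]
to $\phi_\lambda(x)$. By \eqref{tail}, we can choose $\eps$ at the outset so that this is less than half the bound in \eqref{need}. The rest must come from lines that are not short. Hence
\[
\liminf_\lambda\rho_{2,\lambda}\{h_1\le x_0,\ h_2>y_0\}>0 .
\]

Interchanging the coordinates, with one $\eps$ chosen to serve in both arguments, we also get $\liminf_\lambda\rho_{1,\lambda}\{v_1>x_0,\ v_2\le y_0\}>0$. Every line of one family crosses every line of the other. This contradicts Lemma~\ref{large}(b). \qed

\section{Three examples}

\noindent
(1) \emph{Pruitt's censoring scheme.}
Let $C$ take the values $(0,1),(1,0),(1,1)$ with probabilities $p,p,1-2p$, where $0<p<\frac12$, and let $P_0$ and $\alpha$ be as in Section 2. Then $H_{00}=0$, and almost every vertical half-line crosses almost every horizontal one. The product coupling is regular and attains $\kappa=p$, so in the limit all half-lines are matched. By Lemma~\ref{large}(c) and Theorem~\ref{main}, the posterior concentrates at
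\[
P_\infty=(1-2p)P_0+2p\,\Sigma .
\]
Here $\Sigma$ minimizes $\KL(\Sigma\midd a\cdot F_1\otimes F_2)$ among distributions with marginals $F_1$ and $F_2$, which is the static Schr\"odinger problem. The posterior is consistent if and only if $P_0=\Sigma$.

If $\alpha=\alpha_1\otimes\alpha_2$, then $\Sigma=F_1\otimes F_2$ whatever $\alpha_1$ and $\alpha_2$ are. This recovers Pruitt's limit, and the value $1/6$ that Ghosh et al.~(2006) obtain for an off-diagonal square. Ignoring ties would give
\[
(1-2p)P_0+p\,F_1\otimes\alpha_2+p\,\alpha_1\otimes F_2,
\]
which differs from $P_\infty$ unless $\alpha_j=F_j$ for both $j$.

\hop
(2) \emph{Four independent exponentials.}
Let $T_1,T_2,C_1,C_2$ be independent exponentials, and let the prior guess be the true distribution. Theorem~\ref{incons} shows that the posterior is inconsistent, whatever the four rates.

For equal rates we can see exactly what goes wrong. On the unit square all four variables are uniform, and $\nu_1=\nu_2=\nu$ has density $(1-z_1)(1-z_2)$. Cut $\T$ into small equal squares. Couple the vertical lines starting in square $(i+1,j)$ independently with the horizontal lines starting in square $(i,j+1)$, using the smaller of the two masses. Refining the squares shows that $\kappa=|\nu|$.

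Because $\nu_1=\nu_2$, the positive quantities $v_1-h_1$ and $h_2-v_2$ have $\pi_\lambda$-integrals at most $|\nu|-|\pi_\lambda|$, which tends to zero. Hence $m_\lambda\to H_{11}+2\nu$ weakly. In the limit, the posterior treats each singly censored lifetime as a death at the moment of censoring. For instance, the average of the first coordinates of the $t_i$, $i\in\mathcal I$, tends to $1/3$ under the posterior, whereas the average of the true values tends to $4/9$.

\hop
(3) \emph{A common censoring time.}
Condition \eqref{tail} cannot be dropped. Let $C_1=C_2$ be uniform and let $\alpha=P_0$, so that all other hypotheses of Theorem~\ref{incons} hold. No two half-lines cross, since $v_1\le v_2$ and $h_2\le h_1$. The function $r_0(t)=1-t_1\wedge t_2$ is constant along each half-line, so $m_\gamma(\log r_0)$ is the same for all plans.

Let $\gamma_0$ be the true law of $(Z,T)$ on the singly censored events. It minimizes $\KL(\gamma\midd R)$, and $m_{\gamma_0}=r_0P_0$. For every plan and every $P$,
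\begin{align*}
\KL(m_\gamma\midd P)&\ge m_\gamma(\log r_0)+1-\theta-P(r_0),\\
-\int\log\frac{P(Q_z)}{S_0(z)}\,H_{00}(\d z)&\ge\theta-P(1-r_0),
\end{align*}
with equality at $(\gamma_0,P_0)$. Adding the two shows that $P_\lambda=P_0$ for all $\lambda$. By Theorem~\ref{main} the posterior is consistent.

\section{Appendix}

\noindent
We prove Lemma~\ref{count} by counting matchings according to types. Each matched pair earns a reward of order $\log n$, so we must show that the fraction of pairs affected by the discretization is $o(1/\log n)$. Write $\lambda=\lambda_n$ and $K=\lceil(\log n)^3\rceil$.

\hop (1) \emph{Reductions.}
Changing $f_n$ or $\log a$ uniformly by $\delta$ changes each term in the lemma by at most $\delta$. So we may assume that both are constant on the cells of a grid with at most $L$ \emph{coarse} intervals on each axis, with $L$ fixed. The uncensored observations contribute $H_{11}(f_n)+o(1)$ to both terms, and we discard them.

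Let $b=ae^{2f_n}$, and let $\beta(z)$ be the integral of $ae^{f_n}$ over the half-line $z$. Integrate out the unmatched points in the first term, and optimize their conditional laws in the second. It remains to show that $n^{-1}\log\Xi-V\to0$, where
\begin{align*}
\Xi&=\sum_{\text{matchings}}\ \prod_{\text{pairs}}\frac{b(v_1,h_2)}M\prod_{\text{unmatched}}\beta(Z_i),\\
V&=-\min\bigl\{\KL(\pi\midd\lambda b\,\nu_1\otimes\nu_2)+\KL(\bar\rho_1\midd\beta\nu_1)+\KL(\bar\rho_2\midd\beta\nu_2)\bigr\}.
\end{align*}
The minimum is over plans, and $\bar\rho_j$ is the half-line marginal of $\rho_j$.

In $\beta(z)$, round the censored coordinate $z_j$ down to a multiple of $1/K$. This changes $\log\beta(z)$ by at most $\log[1+c/\{K(1-z_j)\}]$ for a constant $c$. By \eqref{mom} and dominated convergence, the mean of this bound tends to zero as $K\to\infty$. So does its empirical mean, by monotonicity in $K$ and the strong law. The rounding therefore changes $n^{-1}\log\Xi$ and $V$ by $o(1)$. Afterwards $\beta=O(1)$ and $1/\beta=O(K)$.

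Split the coarse intervals on each axis into $O(K)$ \emph{fine} intervals, numbered in increasing order. We require that $\lfloor Kz\rfloor$ be constant on each, and that each have probability at most $1/K$ under the corresponding marginal of $P_0$. The \emph{type} of a half-line is its direction together with the fine cell of its endpoint. From now on $v=(i,j)$ and $h=(k,l)$ denote vertical and horizontal types. Let $\beta_v$ and $\beta_h$ be the values of $\beta$, and let $b_{vh}$ be the value of $b$ on the cell $(i,l)$.

Call $(v,h)$ \emph{inner} if $k<i$ and $j<l$, and \emph{outer} if $k\le i$ and $j\le l$. Inner pairs always cross, and crossing pairs are always outer. Replacing the crossing relation by these two relations gives bounds
\[
\Xi^-\le\Xi\le\Xi^+,\qquad V^-\le V\le V^+ .
\]

\hop (2) \emph{Counting.}
Consider nonnegative arrays $x=(x_v,x_h,x_{vh})$, with margins $p_v=x_v+\sum_hx_{vh}$ and $p_h=x_h+\sum_vx_{vh}$ of total at most one. Put
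\[
\Phi(x)=\sum_vx_v\log\frac{\beta_vp_v}{x_v}+\sum_hx_h\log\frac{\beta_hp_h}{x_h}+\sum_{v,h}x_{vh}\log\frac{\lambda b_{vh}p_vp_h}{x_{vh}} .
\]
By Jensen's inequality, $V^\pm$ is the maximum of $\Phi$ over arrays that use only the permitted pairs and whose margins are the type probabilities.

Now let the margins be the empirical frequencies. The number of matchings with $nx_{vh}$ pairs of each permitted kind is
\[
\frac{\prod_v(np_v)!\,\prod_h(np_h)!}{\prod_v(nx_v)!\,\prod_h(nx_h)!\,\prod_{v,h}(nx_{vh})!}.
\]
By Stirling's formula and $\lambda=n/(eM)$, their total weight is $\exp\{n\Phi(x)+O(K^4\log n)\}$. There are $\exp\{O(K^4\log n)\}$ such arrays. So $n^{-1}\log\Xi^\pm$ is within $o(1)$ of the maximum of $\Phi$ over them.

The function $\Phi$ is a linear form with coefficients $O(\log n)$, plus terms $\pm s\log s$ in the entries and the margins. Treating $s\le1/n$ separately gives
\begin{equation}\label{lip}
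|\Phi(x)-\Phi(x')|=O(\log n)\,\bigl(\|x-x'\|_1+K^4/n\bigr).
\end{equation}
To change the margins from $p$ to $p'$, multiply each nonzero $x_{vh}$ by $\min(1,p_v'/p_v,p_h'/p_h)$, round down to a multiple of $1/n$ if required, and let $x_v$ and $x_h$ take up the rest. This moves $x$ by $O(\|p-p'\|_1+K^4/n)$. By Hoeffding's inequality and Borel--Cantelli, the empirical and true margins are almost surely within $O(K^2n^{-1/3})$ of each other. Hence $n^{-1}\log\Xi^\pm-V^\pm\to0$.

\hop (3) \emph{The two bounds agree.}
Let $p$ be the true type probabilities. Brouwer's theorem, applied on the box $0\le u\le1/\beta$, gives positive numbers $u_v,u_h$, defined for all types, such that
\[
\frac1{u_v}=\beta_v+e\lambda\sum_hb_{vh}u_hp_h,\qquad\frac1{u_h}=\beta_h+e\lambda\sum_vb_{vh}u_vp_v .
\]
The sums run over outer pairs. Since $u=O(K)$ and $1/u=O(nK)$, we have $|\log u|=O(\log n)$. The array
\[
x_v=\beta_vu_vp_v,\qquad x_h=\beta_hu_hp_h,\qquad x_{vh}=e\lambda b_{vh}u_vu_hp_vp_h\quad\text{(outer pairs)}
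\]
has margins $p$. For any other outer array $x'$ with these margins, substitution gives
\[
\Phi(x)-\Phi(x')=\KL(x'\midd x)-|x'|+|x|\ge0 .
\]
Thus $\Phi(x)=V^+$.

We bound the mass of $x$ on pairs with $k=i$. The types $v=(i,j)$ for which $i$ is the first fine interval of a coarse one have total probability at most $L/K$. For any other $v$, put $v'=(i-1,j)$. Then $\beta_v=\beta_{v'}$ and $b_{vh}=b_{v'h}$, so the equations for $1/u_v$ and $1/u_{v'}$ differ exactly by the terms with $k=i$. Therefore
\[
\sum_{h\colon k=i}x_{vh}=p_v\Bigl(1-\frac{u_v}{u_{v'}}\Bigr)\le p_v\log\frac{u_{v'}}{u_v},
\]
and the logarithm is nonnegative. Since $T$ and $C$ are independent, $p_v\le K^{-1}\Pr\{C_2\in\text{interval }j\}$. The logarithms telescope in $i$ within each coarse interval. Summing over $i$ and $j$, the mass on pairs with $k=i$ is $O(K^{-1}\log n)$.

The same argument with $u_h$ bounds the mass on pairs with $j=l$. Unmatching all these pairs leaves an inner array with margins $p$. By \eqref{lip},
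\[
V^+-V^-=O\bigl((\log n)^2/K\bigr)+o(1)\to0 ,
\]
which proves the lemma. \qed

\bigskip
\centerline{\bf References}
\medskip

\def\refitem#1{{\noindent\hangafter=1\hangindent=20pt #1\par\smallskip}}
\def\annals{Annals of Statistics}

\refitem{[1] Antoniak, C.E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. {\sl\annals} {\bf 2}, 1152--1174.}

\refitem{[2] Dabrowska, D.M. (1988). Kaplan--Meier estimate on the plane. {\sl\annals} {\bf 16}, 1475--1489.}

\refitem{[3] Duan, D., Lyu, H. and Powell, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.}

\refitem{[4] Efron, B. (1967). The two sample problem with censored data. {\sl Proceedings of the Fifth Berkeley Symposium} {\bf 4}, 831--853.}

\refitem{[5] Ertefaie, A., Li, Y. and van der Laan, M.J. (2026). Nonparametric estimation of the bivariate survival function under right censoring. arXiv:2612.23427.}

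\refitem{[6] Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. {\sl\annals} {\bf 1}, 209--230.}

\refitem{[7] Ganesh, A.J. and O'Connell, N. (2000). A large-deviation principle for Dirichlet posteriors. {\sl Bernoulli} {\bf 6}, 1021--1034.}

\refitem{[8] Ghosh, J.K., Hjort, N.L., Messan, C. and Ramamoorthi, R.V. (2006). Bayesian bivariate survival estimation. {\sl Journal of Statistical Planning and Inference} {\bf 136}, 2297--2308. Also arXiv:2604.11819.}

\refitem{[9] Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. arXiv:2011.08963.}

\refitem{[10] Heilmann, O.J. and Lieb, E.H. (1972). Theory of monomer-dimer systems. {\sl Communications in Mathematical Physics} {\bf 25}, 190--232.}

\refitem{[11] Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. {\sl\annals} {\bf 29}, 666--686.}

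\refitem{[12] L\'eonard, C. (2014). A survey of the Schr\"odinger problem and some of its connections with optimal transport. {\sl Discrete and Continuous Dynamical Systems} {\bf 34}, 1533--1574.}

\refitem{[13] Mukherjee, S. (2016). Estimation in exponential families on permutations. {\sl\annals} {\bf 44}, 853--875.}

\refitem{[14] Pruitt, R.C. (1988). An inconsistent Bayes estimate in bivariate survival curve analysis. Preprint 529, University of Minnesota.}

\refitem{[15] Susarla, V. and Van Ryzin, J. (1978). Large sample theory for a Bayesian nonparametric survival curve estimator based on censored samples. {\sl\annals} {\bf 6}, 755--768.}

\refitem{[16] Tsai, W.-Y., Leurgans, S. and Crowley, J. (1986). Nonparametric estimation of a bivariate survival function in the presence of censoring. {\sl\annals} {\bf 14}, 1351--1365.}

\refitem{[17] van der Laan, M.J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. {\sl\annals} {\bf 24}, 596--627.}

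\end{document}
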